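\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumi}{{\rm (\roman{enumi})}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\PoSs}{\mathrm{PoS}^{\mathrm{sin}}}
\newcommand{\PoSm}{\mathrm{PoS}^{\mathrm{mat}}}

\title{The Price of Stability of Approximate Pure Nash Equilibria\\ in Weighted Matroid Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weighted matroid congestion games with nondecreasing costs have pure Nash equilibria, even under monotone complementarities.
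However, for polynomial costs of degree $d$ with nonnegative coefficients, the best equilibrium can be worse than the social optimum by a factor exponential in $d$.
A standard remedy is to accept $\alpha$-approximate equilibria: the optimum itself is one for $\alpha=d+1$, and the known lower bound $\Omega((1+1/\alpha)^d/d)$ on the price of stability falls quickly with $\alpha$.
In this paper, we show that this remedy fails until $\alpha$ is almost linear in $d$.
For $1\le\alpha\le d/(100\ln^2 d)$, we prove that the price of stability of $\alpha$-approximate pure Nash equilibria is $(2+o(1))^d$ as $d\to\infty$, both in singleton games and in matroid games.
We also treat arbitrary nondecreasing costs.
Every weighted matroid congestion game has an exact equilibrium costing at most the optimum for doubled weights, and the factor two cannot be lowered for any $\alpha$.
\begin{description}
\item[Keywords] Congestion Game; Matroid; Approximate Pure Nash Equilibrium; Price of Stability
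\end{description}
\end{abstract}

\section{Introduction}

In a \emph{congestion game}, each player selects a set of resources, and a resource becomes more costly as it attracts more players.
Rosenthal \cite{Ros73} proved that these games have pure Nash equilibria.
If the players have weights, this guarantee is lost in general, but it survives when the strategy spaces are base families of matroids.

Once equilibria are known to exist, one wants to know whether a \emph{good} one exists.
The \emph{price of stability} \cite{ADK08} is the ratio of the social cost of the best equilibrium to the optimal social cost.
It is the loss suffered by a designer who may propose any outcome, provided that no player wants to leave it.
If the players ignore improvements by a factor of at most $\alpha$, the designer may propose any \emph{$\alpha$-approximate} equilibrium.
This paper studies how much the designer gains from this freedom in weighted matroid games.

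\subsection{Previous Work}

\subsubsection{Existence of Pure Nash Equilibria}

Ackermann, R\"oglin, and V\"ocking \cite{ARV09} proved that weighted matroid congestion games with nondecreasing costs have pure Nash equilibria.
These games include the \emph{singleton games}, or load balancing games, in which each player selects one resource.
Feldotto, Leder, and Skopalik \cite{FLS17} introduced \emph{complementarities}: a player combines the costs of her resources by an aggregation function, such as an $L^p$ norm, in place of the sum.
Takazawa \cite{Tak24} united the two models and proved the existence of pure Nash equilibria in matroid games with a weakly monotone aggregation function.
He proposed the efficiency of these equilibria, including the price of stability, as a subject for further research.

Without the matroid assumption, weighted games with polynomial costs of degree $d$ may lack even $\alpha$-approximate pure Nash equilibria for some $\alpha=\Omega(\sqrt d/\ln d)$ \cite{CGGPW23}.
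In matroid games, by contrast, the best $\alpha$-approximate pure Nash equilibrium is defined for every $\alpha\ge1$.

\subsubsection{Efficiency of Exact and Approximate Equilibria}

For polynomial costs of degree $d$, the price of anarchy of weighted congestion games is $((1+o(1))d/\ln d)^{d+1}$ \cite{ADGMS11}, and it is attained by singleton games \cite{BGR14}.
Christodoulou, Gairing, Giannakopoulos, and Spirakis \cite{CGGS19} showed that the price of stability is also large.
For singleton games and $1\le\alpha<d$, they proved the lower bound $\Omega((1+1/\alpha)^d/d)$ for $\alpha$-approximate equilibria.
They also showed that every social optimum is a $(d+1)$-approximate equilibrium.
Caragiannis and Fanelli \cite{CF21} proved the upper bound $(d+1)/\alpha$ for $d\le\alpha\le d+1$, and asked for the approximate price of stability when $\alpha<d$.

These results are consistent with a gradual tradeoff between stability and efficiency.
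The lower bound of \cite{CGGS19} has base $2$ for $\alpha=1$ and base $3/2$ for $\alpha=2$, and it is subexponential as soon as $\alpha$ tends to infinity.

\subsection{Our Contribution}

We show that, on the exponential scale, there is no such tradeoff until $\alpha$ is almost linear in $d$.
Consider polynomial costs of degree at most $d$ with nonnegative coefficients.
Our main theorem (Theorem \ref{THMmain}) states that, as $d\to\infty$, the price of stability of $\alpha$-approximate pure Nash equilibria is
\[
(2+o(1))^d\qquad\text{uniformly for}\quad 1\le\alpha\le\frac{d}{100\ln^2 d},
\]
both in weighted singleton games and in weighted matroid games.
At the upper end of this range, the previous lower bound is only quasi-polynomial in $d$.
The range is best possible up to a factor $O(\ln^2d)$, since the price of stability is one for $\alpha=d+1$.
The same estimate holds with complementarities, provided that the aggregation function is symmetric, is nondecreasing, and lies between the maximum and the sum, and that the matroids have rank $2^{o(d)}$ (Corollary \ref{CORagg}).

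For arbitrary nondecreasing costs, we compare the equilibria with the optimum for enlarged weights.
Every weighted matroid game has an exact pure Nash equilibrium costing at most the optimum for doubled weights (Theorem \ref{THMdouble}).
This is a counterpart, for the best equilibrium of an atomic game, of the theorem of Roughgarden and Tardos \cite{RT02} on nonatomic routing, and it supplies the upper bound in the main theorem.
If the weights are enlarged by a factor less than two, then no bound holds for any $\alpha$, even in singleton games (Theorem \ref{THMsharp}).

The lower bounds are the main technical contribution.
They start from the construction in \cite{CGGS19}, a chain in which each player displaces a heavier one.
To force a move in an $\alpha$-approximate equilibrium, the cost must drop by a factor $\alpha$ at each step.
The weights must then grow by a factor $\alpha$ to make up for the high cost of the first player, and this gives the base $1+1/\alpha$.
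We remove the need to push the first player by feeding her position back to the other end of the chain.
The weights can then grow by a factor arbitrarily close to one.
Encoding logical conditions by large gaps in the costs is familiar from the hardness proof of Skopalik and V\"ocking \cite{SV08}.
Unlike the bound of \cite{CGGS19}, which also covers mixed equilibria, our lower bounds concern pure equilibria only.

\subsection{Organization of the Paper}

Section \ref{SECpre} describes the model.
Section \ref{SECupper} proves the upper bound.
Section \ref{SECarbitrary} proves the lower bound for arbitrary costs, which shows the feedback in its simplest form.
Section \ref{SECpoly} proves the main theorem, and Section \ref{SECconclusion} lists open problems.

\section{Preliminaries}
\label{SECpre}

\subsection{Matroids}

A nonempty family $\mathcal S$ of subsets of a finite set $E$ is the \emph{base family} of a matroid if it has the following property.
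\begin{description}
\item[(EX)] If $B,S\in\mathcal S$ and $e\in B\setminus S$, then $(B\setminus\{e\})\cup\{f\}\in\mathcal S$ for some $f\in S\setminus B$.
\end{description}
The members of a base family have a common size, called the \emph{rank}.

\subsection{Weighted Congestion Games and Complementarities}

A \emph{weighted congestion game} consists of a finite set $N$ of players and a finite set $E$ of resources.
Player $i$ has a weight $w_i>0$ and a strategy space $\mathcal S_i\subseteq 2^E$.
Resource $e$ has a cost function $c_e\colon\RR_+\to\RR_+$, which is always assumed to be nondecreasing.
The game is a \emph{matroid game} if every $\mathcal S_i$ is a base family, and a \emph{singleton game} if every strategy has one element.

For a strategy profile $\bS=(S_i)_{i\in N}$, let $N_e(\bS)=\{i\in N\mid e\in S_i\}$, and call $x_e(\bS)=\sum_{i\in N_e(\bS)}w_i$ the \emph{load} of $e$.
The cost of player $i$ and the \emph{social cost} are
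\[
\gamma_i(\bS)=\sum_{e\in S_i}c_e(x_e(\bS)),\qquad
C(\bS)=\sum_{i\in N}w_i\gamma_i(\bS)=\sum_{e\in E}x_e(\bS)\,c_e(x_e(\bS)).
\]
The social cost after multiplying all weights by $\lambda$ is
\[
C_\lambda(\bS)=\sum_{e\in E}\lambda x_e(\bS)\,c_e(\lambda x_e(\bS)).
\]

In a game \emph{with complementarities}, all strategies have the same size $r$, and the sum in $\gamma_i$ is replaced by $g((c_e(x_e(\bS)))_{e\in S_i})$.
We assume that the \emph{aggregation function} $g\colon\RR_+^r\to\RR_+$ is symmetric and nondecreasing in each argument, and we denote the social cost $\sum_iw_i\gamma_i$ by $C^g$.
Unless $g$ is mentioned, costs are aggregated by the sum.
We use the following special case of a lemma of Takazawa.

\begin{lemma}[{\cite[Lemma 3.7]{Tak24}}]
\label{LEMlocal}
In a weighted matroid game with complementarities, if some player can lower her cost by changing her strategy, then some player can do so by exchanging a single resource.
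\end{lemma}

For the sum, the lemma also applies to unequal ranks, because strategies can be padded with resources of cost zero.

\subsection{Approximate Equilibria and the Price of Stability}

For $\alpha\ge1$, a profile $\bS$ is an \emph{$\alpha$-approximate pure Nash equilibrium}, or an \emph{$\alpha$-equilibrium} for short, if
\[
\gamma_i(\bS)\le\alpha\cdot\gamma_i(\bS_{-i},S_i')\qquad(i\in N,\ S_i'\in\mathcal S_i),
\]
where $(\bS_{-i},S_i')$ is obtained from $\bS$ by replacing $S_i$ with $S_i'$.
A $1$-equilibrium is a \emph{pure Nash equilibrium}.
The \emph{$\alpha$-approximate price of stability} of a game is the least social cost of an $\alpha$-equilibrium divided by the least social cost of a profile, with $0/0=1$.

Let $\mathcal P_d$ be the set of polynomials of degree at most $d$ with nonnegative coefficients.
Let $\PoSs_\alpha(d)$ and $\PoSm_\alpha(d)$ be the suprema of the $\alpha$-approximate price of stability over the weighted singleton games and the weighted matroid games with costs in $\mathcal P_d$, respectively.
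Both are nonincreasing in $\alpha$.
We record the previous bounds for comparison.

\begin{theorem}[{\cite[Theorems 3.5 and D.1]{CGGS19}}]
If $1\le\alpha<d$, then
$\PoSs_\alpha(d)\ge\frac{1}{\mathrm e(d+1)}\left(1+\frac1\alpha\right)^{d+1}$.
If $\alpha\ge d+1$, then $\PoSm_\alpha(d)=1$.
\end{theorem}

\section{Efficient Pure Nash Equilibria in Matroid Games}
\label{SECupper}

\begin{theorem}
\label{THMdouble}
Every weighted matroid game has a pure Nash equilibrium $\bS$ such that $C(\bS)\le C_2(\bO)$ for every profile $\bO$.
If all ranks are equal, then $\bS$ is also a pure Nash equilibrium for every aggregation function.
\end{theorem}

Since $c(2x)\le2^dc(x)$ for $c\in\mathcal P_d$, we obtain the following corollary.

\begin{corollary}
\label{CORupper}
For all $\alpha\ge1$ and $d\ge1$, it holds that $\PoSm_\alpha(d)\le2^{d+1}$.
\end{corollary}

We select $\bS$ by a lexicographic potential, a standard tool for proving existence \cite{ARV09,EKM07,HKM13,Tak24}.
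A \emph{pair} of a profile $\bS$ is a pair $(i,e)$ with $e\in S_i$, and its cost is $c_e(x_e(\bS))$.
Let $\Phi(\bS)$ list the costs of all pairs in nonincreasing order.
The length of this list does not depend on $\bS$.
In the rest of this section, $\bS$ is a profile for which $\Phi(\bS)$ is lexicographically smallest.

\begin{lemma}
\label{LEMlex}
Let $t\ge0$, and let $\bB$ be a profile such that $N_e(\bB)\subseteq N_e(\bS)$ whenever $c_e(x_e(\bB))>t$.
Then $N_e(\bB)=N_e(\bS)$ for every $e$ with $x_e(\bS)>0$ and $c_e(x_e(\bS))>t$.
\end{lemma}

\begin{proof}
Suppose that $\bB$ has $k$ pairs of cost greater than $t$.
Each of them is a pair of $\bS$, where its cost is at least as large.
Hence each of the first $k$ entries of $\Phi(\bB)$ is at most the corresponding entry of $\Phi(\bS)$.
If $\bS$ had another pair of cost greater than $t$, then entry $k+1$ would be strictly smaller in $\Phi(\bB)$, contradicting the choice of $\bS$.
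Thus the two profiles have the same pairs of cost greater than $t$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMdouble}]
Suppose that $\bS$ is not a pure Nash equilibrium.
By Lemma \ref{LEMlocal}, some player $i$ gains by exchanging a resource $e$ for a resource $f$.
Since the aggregation is nondecreasing, the value $t=c_f(x_f(\bS)+w_i)$ is less than $c_e(x_e(\bS))$.
The profile after the exchange then contradicts Lemma \ref{LEMlex}.

To bound the cost, write $x_e=x_e(\bS)$ and $y_e=x_e(\bO)$.
For $t\ge0$, let
\[
H_t=\{e\mid x_e>0,\ c_e(x_e)>t\},\qquad J_t=\{e\mid c_e(2y_e)>t\}.
\]
It suffices to prove that
\begin{align}
\label{EQtail}
\sum_{e\in H_t}x_e\le\sum_{e\in J_t}2y_e,
\end{align}
because integrating \eqref{EQtail} over $t\ge0$ gives $C(\bS)\le C_2(\bO)$.

Start with $\bB=\bO$ and with all resources unmarked.
While some unmarked resource $e$ has $c_e(x_e(\bB))>t$, mark it, and let every player $i$ with $e\in B_i\setminus S_i$ exchange $e$ for an element of $S_i\setminus B_i$.
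This is possible by (EX).
From now on, $\bB$ denotes the final profile and $I$ the set of marked resources.

In this procedure, a player $i$ acquires only elements of $S_i$ and never gives up one of them.
Hence $N_e(\bB)\subseteq N_e(\bS)$ for $e\in I$.
The other resources cost at most $t$ in $\bB$.
By Lemma \ref{LEMlex}, every $e\in H_t$ satisfies $x_e(\bB)=x_e$, and so $H_t\subseteq I$.
The total load is constant and the unmarked resources lose no players.
Therefore
\begin{align}
\label{EQconserve}
\sum_{e\in I}(x_e(\bB)-y_e)\le0.
\end{align}

Put $x'_e=x_e$ for $e\in H_t$, and $x'_e=0$ otherwise.
For $e\in I\cap J_t$, we have $x_e(\bB)-y_e\ge x_e'/2-y_e$.
Now let $e\in I\setminus J_t$.
Its load exceeded $2y_e$ when it was marked, so players of total weight more than $y_e$ had acquired it.
These players stay, and hence $x_e(\bB)\ge y_e$.
If moreover $e\in H_t$, then $x_e(\bB)=x_e>2y_e$.
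In either case, $x_e(\bB)-y_e\ge x_e'/2$.
Substituting these bounds into \eqref{EQconserve} gives \eqref{EQtail}.
\end{proof}

\section{Approximate Equilibria with Arbitrary Nondecreasing Costs}
\label{SECarbitrary}

The next theorem shows that no relaxation of the equilibrium condition by a fixed factor lowers the number two in Theorem \ref{THMdouble}.

\begin{theorem}
\label{THMsharp}
Let $\alpha\ge1$, $1\le\lambda<2$, and $\delta>0$.
There exists a weighted singleton game in which every $\alpha$-equilibrium $\bS$ satisfies $C(\bS)\ge1$, while some profile $\bO$ satisfies $C_\lambda(\bO)<\delta$.
\end{theorem}

\begin{proof}
Let $a=2\alpha$, $\lambda-1<\theta<1$, $0<\eta\le a^{-2}$, and $n\ge2$.
For $k=1,\dots,n$, player $k$ has weight $w_k=\theta^{k-1}$.
She is either \emph{at home} on $h_k$ or \emph{away} on $h_{k-1}$.
Let $W=w_n/2$, and add two players.
The \emph{trigger} has weight $W$ and chooses $h_n$ or $h_0$.
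The \emph{guard} has weight $7W$ and chooses $h_n$ or a resource of her own with constant cost $a^2$.
The remaining costs are as follows, where $1\le k<n$:
\begin{gather*}
c_{h_0}(x)=\begin{cases}a\eta&(x\le1),\\1&(x>1),\end{cases}
\qquad
c_{h_n}(x)=\begin{cases}\eta&(x<8W),\\a&(8W\le x<9W),\\a^3&(x\ge9W),\end{cases}
\\
c_{h_k}(x)=\begin{cases}0&(x<w_k),\\a^2\eta&(w_k\le x<(1+\theta)w_k),\\a^k&(x\ge(1+\theta)w_k).\end{cases}
\end{gather*}

Consider an $\alpha$-equilibrium, and let $1\le k<n$.
If $k$ is at home and $k+1$ is away, then $k$ pays $a^k$ and could pay at most $a^{k-1}$.
If $k$ is away and $k+1$ is at home, then $k+1$ pays a positive cost and could pay zero.
Both are impossible, so players $1,\dots,n$ are all at home or all away.

Suppose that they are all at home.
The guard would pay $a^3$ on $h_n$, so she is not there.
The trigger then obtains cost $\eta$ on $h_n$, so she is not on $h_0$.
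Now player $1$ pays $a^2\eta$ and could pay $a\eta$, a contradiction.

Hence they are all away.
The guard obtains cost at most $a$ on $h_n$, so she is there.
The trigger would then pay $a$ on $h_n$, so she is on $h_0$.
Thus player $1$ pays $1$, and the social cost is at least $1$.

In $\bO$, put players $1,\dots,n$ at home, the trigger on $h_n$, and the guard on her own resource.
Since $\lambda<1+\theta$ and $3\lambda W<8W$, we have
\[
C_\lambda(\bO)\le2a^2\left(\frac{\eta}{1-\theta}+\eta+7W\right).
\]
This is less than $\delta$ for small $\eta$ and large $n$.
\end{proof}

\section{Approximate Equilibria with Polynomial Costs}
\label{SECpoly}

We now state the main theorem.

\begin{theorem}
\label{THMmain}
For every $\kappa$ with $1<\kappa<2$, there exists $d_0$ such that
\[
\kappa^d\le\PoSs_\alpha(d)\le\PoSm_\alpha(d)\le2^{d+1}
\]
for all integers $d\ge d_0$ and all $\alpha$ with $1\le\alpha\le d/(100\ln^2d)$.
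\end{theorem}

The theorem carries over to complementarities, including $L^p$ norms and bottleneck costs.

\begin{corollary}
\label{CORagg}
Let $\kappa$, $d$, and $\alpha$ be as in Theorem \ref{THMmain}, and let $g$ be an aggregation function on $\RR_+^r$ with $\max_jv_j\le g(v)\le\sum_jv_j$ for all $v$.
Then the supremum of the $\alpha$-approximate price of stability over the weighted matroid games with aggregation function $g$ and costs in $\mathcal P_d$ lies between $\kappa^d$ and $r\,2^{d+1}$.
\end{corollary}

\begin{proof}
The equilibrium in Theorem \ref{THMdouble} satisfies
$C^g(\bS)\le C(\bS)\le2^{d+1}C(\bO)\le r\,2^{d+1}C^g(\bO)$ for every $\bO$.
For the lower bound, add the same $r-1$ new resources of cost zero to every strategy of a singleton game.
The result is a matroid game, and the costs of the players are unchanged because $g(t,0,\dots,0)=t$.
\end{proof}

By Corollary \ref{CORupper}, only the first inequality of Theorem \ref{THMmain} remains to be proved.
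In Section \ref{SECarbitrary}, a trigger of negligible weight raises the cost of a heavy player by an unbounded factor.
This cannot happen with costs in $\mathcal P_d$, and we make up for it in three ways.
First, a recursion lets us use constant-cost resources without paying their full cost in the optimum.
Second, a short chain amplifies the effect of the trigger.
Third, trees of players report to the trigger whether every member of this chain has left her home.

\subsection{Discounting Private Resources}

In this subsection, fix $d$ and $\alpha$ with $1\le\alpha<d$.

\begin{definition}
An \emph{anchored game} consists of a weighted singleton game with costs in $\mathcal P_d$, a player called the \emph{anchor}, and a \emph{level} $t>0$, such that the anchor has only one strategy and pays at least $t$ in every $\alpha$-equilibrium.
A resource is \emph{private} if it has a positive constant cost and is available to exactly one player, who is not the anchor.
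\end{definition}

\begin{lemma}
\label{LEMdiscount}
Let $G$ be an anchored game with level $1$ and an anchor of weight $1$.
Suppose that some profile of $G$ has social cost $P+Q$, where $Q$ is the part incurred on private resources.
If $Q\le1/(2d)$, then $\PoSs_\alpha(d)\ge1/(2P+2^{-d})$.
\end{lemma}

\begin{proof}
Define the \emph{ratio} of an anchored game as its optimal social cost divided by $wt$, where $w$ is the weight of the anchor and $t$ is the level.
Let $\mu$ be the infimum of the ratios of all anchored games.
It is finite, because $G$ is anchored.
Every $\alpha$-equilibrium of an anchored game has social cost at least $wt$.
Hence it suffices to show that $\mu\le2P+2^{-d}$.

Let $\mu'>\mu$, and take an anchored game $H$ of ratio at most $\mu'$.
For $s,s'>0$, we may multiply all weights by $s$, replace each cost $c(x)$ by $s'c(x/s)$, and multiply the level by $s'$.
This preserves the $\alpha$-equilibria and the ratio.
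Thus we have copies of $H$ with any prescribed anchor weight and level.

Construct a game $G'$ from $G$ as follows.
Let $e$ be a private resource of $G$, with cost $t_e$ and with a player of weight $w_e$.
Replace its cost function by $t_e(x/(2w_e))^d$.
Add a disjoint copy $H_e$ of $H$ with anchor weight $w_e$ and level $dt_e$, and give the anchor of $H_e$ the additional strategy $\{e\}$.
Do this for every private resource of $G$.

Consider an $\alpha$-equilibrium of $G'$.
If the anchor of $H_e$ uses her original resource, then the profile restricts to an $\alpha$-equilibrium of $H_e$, and she pays at least $dt_e$.
She could pay at most $t_e$ on $e$, which contradicts $\alpha<d$.
Hence she is on $e$, and the original player of $e$ pays, or would pay, exactly $t_e$ there.
It follows that the profile restricts to an $\alpha$-equilibrium of $G$, with the same costs for the players of $G$.
Therefore $G'$ is an anchored game with the anchor of $G$ and level $1$.

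Combine the given profile of $G$ with an optimal profile of each $H_e$.
If the given profile does not use a private resource $e$, we leave $e$ unchanged in the construction and omit $H_e$; the preceding paragraph remains valid.
The replaced resources then satisfy $\sum_ew_et_e=Q$, and we obtain
\[
\mu\le P+2^{-d}Q+\mu'dQ\le P+2^{-d-1}+\mu'/2.
\]
Letting $\mu'$ tend to $\mu$ completes the proof.
\end{proof}

\subsection{Construction of the Game}

Fix an integer $m\ge4$, and put
\[
\varepsilon=\frac1{m+2},\qquad\theta=1-2\varepsilon,\qquad\beta=1+\theta,\qquad q=m^2,\qquad\kappa_m=\beta\exp(-1/m).
\]
Then $\theta=m\varepsilon\ge2/3$ and $1<\kappa_m<2$, and $\kappa_m$ tends to $2$ as $m\to\infty$.
From now on, $d$ is sufficiently large in terms of $m$, and asymptotic notation refers to $d\to\infty$ with $m$ fixed.
Put
\[
\alpha=\frac{d}{100\ln^2d},\qquad\rho=\frac{10\ln^2d}{d},\qquad D=\lceil4\ln d\rceil.
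\]
In particular, $\alpha\ge1$, $3\alpha<d$, and $3\alpha\rho=0.3$.
We construct a singleton game $G$ in three parts.

\paragraph{The chain.}
There are players $X_0,\dots,X_{D+1}$ and resources $f_0,\dots,f_D$.
The weight of $X_j$ is $w_j$, where $w_0=1$ and $w_j=\rho^{j-1}$ for $j\ge1$.
Let $T_j=(3\alpha)^j$, let $b_0=0$, and let $b_j=d^{-5-j}$ for $j\ge1$.
Define
\[
c_{f_j}(x)=b_j+T_j\left(\frac{x}{w_j+w_{j+1}}\right)^d\qquad(0\le j\le D).
\]
Player $X_0$ can use only $f_0$ and will be the anchor.
For $1\le j\le D$, player $X_j$ can use $f_j$, $f_{j-1}$, or her home, which is defined below.
Player $X_{D+1}$ is the \emph{trigger}, and we write $W=w_{D+1}$.
She can use $f_D$ or the home of any leaf of the following trees.

\paragraph{The trees.}
For $1\le j\le D$, player $X_j$ is the root of a tree of players, called \emph{nodes}.
Consider a node $v$ of weight $w_v$ and depth $k$, where the root has depth $0$.
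\begin{itemize}
\item If $k<m$, then $v$ has $q$ children, each of weight $\theta w_v/q$.
\item If $k\ge m$ and $w_v>3W$, then $v$ has one child, of weight $\theta w_v$.
\item Otherwise, $v$ is a leaf.
\end{itemize}
Each node $v$ has a resource $h_v$, her \emph{home}.
A node other than a root chooses between her own home and that of her parent.
A node is \emph{away} if she is not at her own home.

Let $z_0=\beta d^{-5/d}$, and let $z_k=\max\{1,\beta-k\varepsilon\}$ for $k\ge1$.
Thus $1<z_k<\beta$ for $k<m$, and $z_k=1$ for $k\ge m$.
For a node $v$ of depth $k$ in the tree of $X_j$, put
\[
a_v=T_j\,\beta^{-d}\,d^k\left(1+\frac1q\right)^{d\min\{k,m\}},\qquad
t_v=a_vz_k^d,\qquad
L_v=a_v\beta^d.
\]
The cost function of her home is
\[
c_{h_v}(x)=
\begin{cases}
a_v\,(x/w_v)^d&\text{if $v$ is not a leaf},\\
a_v+T_{D+1}\,(x/(8W))^d&\text{if $v$ is a leaf}.
\end{cases}
\]

\paragraph{The fillers and the guards.}
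Each node $v$ of depth $k<m$ has $\lceil(z_k-1)d\rceil$ \emph{fillers}.
A filler of $v$ is a player of weight $w_v/d$ who chooses $h_v$ or a private resource of cost $dt_v$.
Each leaf $v$ has one \emph{guard}, a player of weight $7W$ who chooses $h_v$ or a private resource of cost $dT_{D+1}$.

\medskip
This completes the description of $G$.
All its costs belong to $\mathcal P_d$.
The next lemma collects the numerical estimates that we need.

\begin{lemma}
\label{LEMnumbers}
For sufficiently large $d$, the following hold.
\begin{enumerate}
\item\label{Nvalue} $w_jT_j\le d$ for $1\le j\le D$, and $WT_{D+1}\le d^{-3}$.
\item\label{Nalone} $c_{f_j}(w_j)\le2b_j$ for $1\le j\le D$.
\item\label{Nleaf} Each tree has depth $O(\ln^2d)$ and has $q^m$ leaves. Every leaf $v$ satisfies $2W<w_v\le3W$.
\item\label{Nsmall} The number $A=\max_va_v+2^{-d}T_{D+1}$ satisfies $A\le\kappa_m^{-d}\,2^{o(d)}$ and $\alpha A<b_D$.
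\item\label{Nfloor} If $v$ has depth $k<m$ in the tree of $X_j$, then $t_v\le d^{-5}T_j\le d^{-5}L_v$. For the root, $t_v=d^{-5}T_j\ge db_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{Nvalue} For $j\ge1$, we have $w_jT_j=3\alpha\,(0.3)^{j-1}\le d\exp(1-j)$, and $\exp(-D)\le d^{-4}$.

\ref{Nalone} We have $d\ln(1+\rho)=(10-o(1))\ln^2d$ and $(2D+5)\ln d=(8+o(1))\ln^2d$.
Hence $(1+\rho)^d\ge d^{2D+5}$, and $T_j(1+\rho)^{-d}\le d^{\,j-2D-5}\le b_j$.

\ref{Nleaf} A node of depth $m$ has weight at least $w_D(\theta/q)^m$.
This exceeds $3W=3\rho w_D$, since $\rho\to0$.
Hence each of the $q^m$ nodes of depth $m$ starts a path of positive length, which ends in a leaf of weight greater than $3\theta W\ge2W$.
A node of depth $k$ has weight at most $\theta^k$, and $W=\rho^D\ge d^{-D}$.
Thus the depth is $O(D\ln d)$.

\ref{Nsmall} By \ref{Nleaf}, the factors $T_jd^k$ and $T_{D+1}$ are at most $\exp(O(\ln^3d))$.
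Also, $(1+1/q)^m\le\exp(1/m)$ and $\kappa_m<2$.
This gives the first bound.
The second follows from $\kappa_m>1$ and $b_D=\exp(-O(\ln^2d))$.

\ref{Nfloor} The inequality $T_j\le L_v$ and the assertion on the root follow from the definitions.
For $1\le k<m$, we have $z_k/\beta=1-k/(2m+2)$, and hence
\[
t_v\le T_j\,d^k\exp\left(dk\left(\frac1{m^2}-\frac1{2m+2}\right)\right).
\]
Since $m^2>2m+2$, this is at most $d^{-5}T_j$ for large $d$.
\end{proof}

\subsection{Analysis of the Approximate Equilibria}

In the next four lemmas, we fix an arbitrary $\alpha$-equilibrium of $G$.
The first lemma shows that the fillers keep an occupied home expensive, and yet do not obstruct its owner's children too much.

\begin{lemma}
\label{LEMfill}
Let $v$ be a node.
\begin{enumerate}
\item\label{Ffloor} If $v$ is at home, then she pays at least $t_v$.
\item\label{Fentry} If $v$ is at home and is not a root, then she would pay at most $L_v/d$ by moving to the home of her parent.
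\end{enumerate}
\end{lemma}

\begin{proof}
\ref{Ffloor} Let $k$ be the depth of $v$.
If $k\ge m$, then $t_v=a_v$, and the assertion follows from the definition of $c_{h_v}$.
Let $k<m$, and suppose that the load $x$ of $h_v$ satisfies $w_v\le x<z_kw_v$.
Then some filler of $v$ is on her private resource and pays $dt_v$.
On $h_v$, she would pay
\[
c_{h_v}(x+w_v/d)\le(1+1/d)^d\,c_{h_v}(x)<3t_v.
\]
This is impossible, since $3\alpha<d$.
Hence $x\ge z_kw_v$, and $v$ pays at least $t_v$.

\ref{Fentry} Let $u$ be the parent of $v$.
If no filler is on $h_u$, then the load after the move is at most $w_u+\theta w_u=\beta w_u$.
The cost is then at most $L_u\le L_v/d$.

Suppose that a filler is on $h_u$.
Then $u$ has depth less than $m$.
By the equilibrium condition for this filler and Lemma \ref{LEMnumbers}\ref{Nfloor}, the present cost of $h_u$ is at most $\alpha dt_u\le L_u$.
Thus the present load is at most $\beta w_u$.
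Since $w_v\le w_u/q$, the cost after the move is at most $(1+1/q)^dL_u=L_v/d$.
\end{proof}

\begin{lemma}
\label{LEMtree}
The root of a tree is away if and only if all leaves of that tree are away.
\end{lemma}

\begin{proof}
Let $v$ be a node of depth $k$ that is not a leaf.
It suffices to show that $v$ is away if and only if all her children are away.

Suppose that $v$ is at home and all her children are away.
Then the load of $h_v$ is at least $\beta w_v$, and $v$ pays at least $L_v$.
If $v$ is not a root, this contradicts Lemma \ref{LEMfill}\ref{Fentry} and $\alpha<d$.
If $v=X_j$, then $L_v=T_j=3\alpha T_{j-1}$.
She could pay at most $b_{j-1}+T_{j-1}\le2T_{j-1}$ on $f_{j-1}$, again a contradiction.

Next suppose that $v$ is away and a child $u$ of $v$ is at home.
If $k<m$, then the children and the fillers of $v$ have total weight at most
\[
(\theta+z_k-1+1/d)\,w_v\le(z_k-\varepsilon)\,w_v\le z_{k+1}w_v.
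\]
If $k\ge m$, then there are no fillers, and the weight of $u$ is $\theta w_v\le z_{k+1}w_v$.
In both cases, $u$ would pay at most $a_vz_{k+1}^d\le t_u/d$ on $h_v$.
By Lemma \ref{LEMfill}\ref{Ffloor}, she pays at least $t_u$ at home, a contradiction.
\end{proof}

\begin{lemma}
\label{LEMtrigger}
The trigger is on $f_D$ if and only if $X_1,\dots,X_D$ are all away.
\end{lemma}

\begin{proof}
By Lemma \ref{LEMtree}, the latter condition means that all leaves of all trees are away.

Suppose that a leaf $v$ is at home.
If her guard were on $h_v$, the load would be at least $9W$.
The guard would then pay at least $(9/8)^dT_{D+1}>\alpha dT_{D+1}$, which is impossible.
Hence the load of $h_v$, with the trigger included, is at most $4W$, and the trigger can obtain cost at most $A$ there.
She would pay at least $b_D>\alpha A$ on $f_D$, so she is not on $f_D$.

Suppose that all leaves are away.
The guard of a leaf $v$ can obtain cost at most $a_v+T_{D+1}\le2T_{D+1}$ on $h_v$.
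Since $2\alpha<d$, she is on $h_v$.
The trigger would therefore pay at least $T_{D+1}=3\alpha T_D$ at the home of any leaf.
She can obtain cost at most $2T_D$ on $f_D$, so she is on $f_D$.
\end{proof}

\begin{lemma}
\label{LEManchor}
Player $X_0$ pays $1$.
\end{lemma}

\begin{proof}
Suppose that the trigger is not on $f_D$.
Consider an index $j$ with $1\le j\le D$ such that $X_{j+1}$ is not on $f_j$.
By Lemma \ref{LEMnumbers}\ref{Nalone}, player $X_j$ can obtain cost at most $2b_j$ on $f_j$.
If she were at home, she would pay at least $db_j>2\alpha b_j$ by Lemmas \ref{LEMnumbers}\ref{Nfloor} and \ref{LEMfill}\ref{Ffloor}.
Hence she is away.
If $j\ge2$, she is not on $f_{j-1}$ either, since its cost is at least $b_{j-1}=db_j$.
Applying this argument for $j=D,D-1,\dots,1$, we find that $X_1,\dots,X_D$ are all away.
This contradicts Lemma \ref{LEMtrigger}.

Thus the trigger is on $f_D$, and by Lemma \ref{LEMtrigger}, the players $X_1,\dots,X_D$ are all away.
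Consider an index $j$ with $1\le j\le D$ such that $X_{j+1}$ is on $f_j$.
Player $X_j$ would pay at least $T_j=3\alpha T_{j-1}$ on $f_j$, and at most $2T_{j-1}$ on $f_{j-1}$.
As she is away, she is on $f_{j-1}$.
Applying this argument for $j=D,D-1,\dots,1$, we find that $X_1$ is on $f_0$.
Hence $X_0$ pays $T_0=1$.
\end{proof}

It remains to exhibit a cheap profile.

\begin{proof}[Proof of Theorem \ref{THMmain}]
Choose $m\ge4$ with $\kappa_m>\kappa$.
Since $\PoSs_\alpha(d)$ is nonincreasing in $\alpha$, we may assume that $\alpha=d/(100\ln^2d)$.
By Lemma \ref{LEManchor}, the game $G$ is anchored, with anchor $X_0$ of weight $1$ and level $1$.

Put $X_0$ on $f_0$, every node at home, the trigger at the home of one leaf, and every filler and guard on her private resource.
Write the social cost of this profile as $P+Q$, as in Lemma \ref{LEMdiscount}.

The anchor, the nodes, and the trigger each pay at most $A$.
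In the tree of $X_j$, the nodes of any one depth have total weight at most $w_j\le1$.
By Lemma \ref{LEMnumbers}\ref{Nleaf} and \ref{Nsmall},
\[
P\le O(D\ln^2d)\cdot A\le\kappa_m^{-d}\,2^{o(d)}.
\]
The fillers of a node $v$ have total weight at most $(\theta+1/d)w_v\le w_v$, and there are $Dq^m$ guards.
By Lemma \ref{LEMnumbers}\ref{Nvalue} and \ref{Nfloor},
\[
Q\le\sum_{j=1}^Dm\,w_j\cdot d\cdot d^{-5}T_j+Dq^m\cdot7W\cdot dT_{D+1}
\le\frac{mD}{d^3}+\frac{7Dq^m}{d^2}\le\frac1{2d}.
\]
Lemma \ref{LEMdiscount} now gives
\[
\PoSs_\alpha(d)\ge\frac{1}{2P+2^{-d}}\ge\kappa_m^d\,2^{-o(d)},
\]
which is at least $\kappa^d$ for large $d$.
Singleton games are matroid games, and the upper bound is Corollary \ref{CORupper}.
\end{proof}

\section{Conclusion}
\label{SECconclusion}

We have determined the exponential growth rate of the price of stability of $\alpha$-approximate pure Nash equilibria in weighted singleton and matroid games with costs in $\mathcal P_d$, for $\alpha\le d/(100\ln^2d)$.
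The base is two throughout this range.
For arbitrary nondecreasing costs and every $\alpha$, two is also the least factor by which the weights must be enlarged for the optimum to bound the cost of the best $\alpha$-equilibrium.

The range between $d/(100\ln^2d)$ and $d$ remains open.
The factor $\ln^2d$ enters our proof through Lemma \ref{LEMnumbers}\ref{Nalone}: the chain has $\Theta(\ln d)$ steps, and each step widens the required range of costs by a factor polynomial in $d$.
We do not know whether this loss is necessary.
It would also be interesting to determine how the subexponential factors depend on $\alpha$, and whether approximate mixed equilibria can be exponentially better than approximate pure ones in the worst case.

\end{document}
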